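# Online Neuroevolution on Suitable Networks Is as Powerful as Efficient PAC Learning

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fischer, Warwicker and Witt introduced an online version of the (1+1) Neuroevolution Algorithm. One training example arrives per generation, and selection compares accuracies on all examples seen so far. Their runtime bounds for this setting concern one neuron on one two-dimensional problem.

We determine what this algorithm can learn in polynomial time on Boolean inputs when the network may be chosen to suit the task. For every polynomial-time learner, we construct a polynomial-size ReLU network with evolved first-layer biases and fixed upper layers. Started uniformly at random, the algorithm matches the learner on this network in two settings: distribution-free learning from noise-free labels, and learning from arbitrarily noisy labels when every single input has sufficiently small, inverse polynomial probability. With high probability, it keeps this accuracy forever. Hence online neuroevolution learns exactly the efficiently PAC-learnable classes. These include parities, which are not evolvable in Valiant's model. Reusing examples is essential: if each example enters at most $D/2$ comparisons, then learning parities on $D$ bits takes exponentially many examples on every network. Our networks are purpose-built, and the polynomials have large degree.

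## CCS CONCEPTS

• **Theory of computation** → Theory of randomized search heuristics; Machine learning theory.

## KEYWORDS

Neuroevolution, Runtime analysis, Dynamic fitness, PAC learning, Evolvability

## 1 INTRODUCTION

Neuroevolution trains artificial neural networks (ANNs) by random variation and selection. In its simplest form, it perturbs a few parameters and keeps the change unless the training accuracy drops. The data then influence the search through one bit per generation. It is natural to ask which learning problems can be solved efficiently in this way.

The best-known answer is restrictive. In Valiant's model of evolvability [15], selection acts on independent estimates of the true accuracy. Such a process can be simulated by statistical queries [9], so it cannot learn parities, although these are efficiently learnable in the PAC model [14]. Feldman [5] showed that evolvability is equivalent to learning from correlational statistical queries. This also excludes distribution-free learning of decision lists and halfspaces. These limits hold even if mutation is an arbitrary polynomial-time program.

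The runtime analysis of neuroevolution began with the (1+1) Neuroevolution Algorithm, or (1+1) NA, of Fischer, Larsen and Witt [6]. It evolves the first layer of a network whose output layer is fixed. Fischer, Warwicker and Witt [7] added fixed layers of rectified linear units (ReLUs). They also proposed the *online* setting, where the training set grows by one example per generation, and analysed it for one neuron without bias on the two-dimensional problem Half. Other work treats architecture search on specific benchmarks [11] and regret bounds for neuroevolution with online plasticity [10].

In this work, we show that the online (1+1) NA is as powerful as general efficient learning. Given a polynomial-time learner, we construct a network on which the algorithm reaches the learner's accuracy, up to any inverse polynomial error, in polynomially many generations (Theorem 3.8). This holds in two settings:

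- The labels are noise-free and the learner is distribution-free. The input distribution is then arbitrary.
- Every input has probability below a suitable inverse polynomial. The label noise is then arbitrary, and the learner need only work for the given distribution.

Mutation, selection and uniform initialisation are those of [7]. It follows that a class of Boolean functions can be learned efficiently by the online (1+1) NA on some efficiently constructible network if and only if it is efficiently PAC learnable (Corollary 3.9). As a second contribution, we show that this power is lost if examples are not reused often enough (Theorem 4.1).

The closest results concern gradient descent. Abbe and Sandon [2] proved that stochastic gradient descent on a purpose-built, specially initialised network can emulate any efficient learner. Abbe et al. [1] extended this to mini-batch and full-batch gradient descent with sufficient precision, by extracting individual examples from averages. We follow their plan of extracting examples and passing them to a subnetwork that runs the learner. Storing answers to queries in an evolving genotype goes back to Feldman [5], who designs the mutation operator for that purpose. Meyerson et al. [12] showed that an encoding can turn simple mutations into samples from a prescribed distribution.

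The new difficulty is that the (1+1) NA has no reliable memory. A stored bit is protected from mutation only if changing it lowers the fitness. Yet for a parity, almost no classifier has a noticeable true advantage over guessing. Our main idea is to *protect the memory by overfitting*. Each stored bit is tied to a small random set of inputs on which flipping the output happens to raise the training accuracy. These accidental gains do not generalise, but they make each step of the computation irreversible for long enough.

Section 2 defines the model. Section 3 gives the construction and its analysis, Section 4 proves the lower bound, and Section 5 concludes.

## 2 PRELIMINARIES

We write $[k]=\{1,\dots,k\}$, and $\mathbf 1_S$ for the indicator function of a set $S$. The function $\operatorname{sgn}$ takes values in $\{-1,0,1\}$.

### 2.1 ANN Topology

Inputs come from $X=\{-1,1\}^D$, and a *classifier* is a map $g\colon X\to\{-1,1\}$. Finite-precision inputs are covered through their binary encodings.

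A *network* is a feed-forward ReLU network in which $N$ first-layer biases $w\in\{0,\dots,r\}^N$ are evolved. We call them *genes*, and $r\ge1$ is the resolution. All other parameters are fixed rationals. Thus the fixed upper layers of [6, 7] are replaced by an arbitrary fixed network. Every $w$ determines a classifier $g_w$.

A neuron with zero input weights and bias $w_i$ outputs $w_i$. For integers $z$ and $k$, the indicator of $z\ge k$ equals $\max\{0,z-k+1\}-\max\{0,z-k\}$. ReLUs can therefore extract binary digits and compute Boolean gates exactly. Consequently, any polynomial-time map $(w,x)\mapsto g_w(x)$ is computed by a network that can be constructed in polynomial time. We will specify only this map.

### 2.2 Algorithms

Let $P$ be a distribution on $X\times\{-1,1\}$, and let $(x_1,y_1),(x_2,y_2),\dots$ be independent examples from $P$. The *true fitness* and the *online fitness* of a classifier are
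$$f(g)=\Pr_{(x,y)\sim P}[g(x)=y],\qquad f_t(g)=\frac{|\{s\le t: g(x_s)=y_s\}|}{t}.$$

**Algorithm 1: Online (1+1) NA [6, 7]**

1. Choose $w\in\{0,\dots,r\}^N$ uniformly at random.
2. For $t=1,2,\dots$:
   - Receive $(x_t,y_t)$.
   - Obtain $w'$ from $w$ by mutating each gene independently with probability $1/N$. A mutation adds $\pm\ell$ modulo $r+1$. The sign is uniform, and $\ell\in[r]$ has probability proportional to $1/\ell$.
   - If $f_t(g_{w'})\ge f_t(g_w)$, replace $w$ by $w'$.

We write $g_t$ for the classifier held after generation $t$. Our proofs use only that a mutated gene changes its value, so they also cover local mutation ($\ell=1$). For $r=1$, the algorithm is the ordinary (1+1) EA.

### 2.3 Learning Problems

One parameter $\lambda\ge\max\{D,\log_2(r+1)\}$, a power of two, controls size, accuracy and confidence. A *learner* $\mathcal A$ is a randomised algorithm with a polynomial time bound $m=m(\lambda)\ge\lambda$. It receives $D$, $\lambda$ and $m$ examples, and it outputs a Boolean circuit $h$ described by at most $m$ bits. It *achieves $a$ on $P$* if, given independent examples from $P$, its output satisfies $f(h)\ge a$ with probability at least $1-\lambda^{-3}$.

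Section 3.1 associates a time bound $T=\lambda^{O(1)}$ with $\mathcal A$. We call $(P,a)$ *admissible* for $\mathcal A$ in either of the following cases.

- **Noise-free case.** The labels are given by a function $g^*$, and $a=1$. The learner achieves $1-\lambda^{-2}$ on every distribution labelled by $g^*$.
- **Diffuse case.** Every input has probability at most $T^{-3}$ under $P$, and the learner achieves $a$ on $P$.

Throughout, $\lambda$ exceeds a sufficiently large constant depending on $\mathcal A$. No hidden constant depends on $P$.

### 2.4 Discussion on Fitness Function

It is convenient to write the fitness linearly. For $x\in X$ and $q\colon X\to\mathbb R$, let
$$v_t(x)=\sum_{s\le t:\,x_s=x}y_s,\qquad F_t(q)=\sum_{x\in X}v_t(x)q(x).$$
We call $F_t(q)$ the *score* of $q$. Since $f_t(g)=1/2+F_t(g)/(2t)$, selection compares scores, and scores add over disjoint parts of $X$.

A *query* is a function $q\colon X\to\{-1,0,1\}$. Its *answer* $\alpha_t(q)$ at time $t$ is $+1$ if $F_t(q)\ge0$, and $-1$ otherwise.

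## 3 ANALYSIS OF THE ONLINE (1+1) NA

On our network, a typical run first waits while examples accumulate. A rare mutation then starts a short phase in which the answers to a list of queries are recorded one at a time. The fixed layers decode examples from these answers and apply $\mathcal A$ to them. Finally, selection adopts the resulting hypothesis wherever it helps.

Besides standard tail bounds and the Berry–Esseen theorem, we use the following anti-concentration inequality.

**Lemma 3.1 (Esseen [4]).** *Let $Z_1,\dots,Z_k$ be independent real random variables, and let $\tilde Z_j$ be the difference of two independent copies of $Z_j$. For all $\Lambda>0$, with an absolute hidden constant,*
$$\Pr\Big[\Big|\sum_jZ_j\Big|\le\Lambda\Big]=O\Big(\Big(\sum_j\mathrm E\min\{\tilde Z_j^2/\Lambda^2,1\}\Big)^{-1/2}\Big).$$

### 3.1 The Network

Let $M=\lambda^3m$ and $Q=M(D+1+\lambda)$. Let $n$ be the least power of two with $n\ge\lambda^5(Q+1)$, and put
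$$L=1+2Q+2n^6\le3n^6,\qquad W=n^{178},\qquad T_0=n^{206},\qquad T=\lambda^3T_0.$$
All these numbers are polynomial in $\lambda$. We first describe the classifier in terms of random objects and then explain how these are read from the genes.

**Partition of the inputs.** There are $M$ *trials*. Each has an independent *rate*, uniform on $\{2^{-j}n^{-5}:j\in[\lambda]\}$. Given the rates, every input $x$ receives the following attributes, all independently:

- a uniform sign $b(x)$;
- membership in at most one *battery* $B_{i,u}$, where $0\le i\le Q$ and $u\in\mathbb Z_\lambda$, each battery having probability $1/n$;
- for each trial, a coin whose success probability is the rate, and uniform signs $\chi_0(x),\dots,\chi_\lambda(x)$;
- a uniform bucket number in $[n^6]$.

Let $V$ be the set of inputs in no battery. The set $S$ of a trial consists of the inputs in $V$ whose coin succeeded. Let $U$ be the union of these $M$ sets. The bucket numbers divide $V\setminus U$ into *buckets*.

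Thus $X$ is partitioned into the batteries, $U$ and the buckets. A given input lies outside all buckets with probability at most
$$(Q+1)\lambda/n+Mn^{-5}\le2\lambda^{-4}.\tag{1}$$

**Queries and decoding.** Write $x[d]$ for the $d$th coordinate of $x$. Each trial has the queries
$$\mathbf 1_S\chi_0,\qquad \mathbf 1_S\chi_0\,x[d]\quad(d\in[D]),\qquad \mathbf 1_S\chi_\ell\quad(\ell\in[\lambda]).$$
List the queries of all trials as $q_1,\dots,q_Q$. Given answers $\alpha$, a trial proposes the *candidate* $(\hat x,\hat y)$ defined by
$$\hat x[d]=\alpha(\mathbf 1_S\chi_0)\,\alpha(\mathbf 1_S\chi_0x[d]),\qquad \hat y=\alpha(\mathbf 1_S\chi_0)\,\chi_0(\hat x).$$
The trial *passes* if $\alpha(\mathbf 1_S\chi_\ell)=\hat y\chi_\ell(\hat x)$ for all $\ell\in[\lambda]$.

The *decoded hypothesis* is the output of $\mathcal A$ on the candidates of the first $m$ passing trials. If fewer than $m$ trials pass, it is the constant $1$. We write $h_t$ for the hypothesis decoded from $\alpha_t$.

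**Patterns.** We use $2Q+1$ *patterns*, all of which vanish outside $U$. The pattern $\pi_0$ equals $b$ on $U$. For $i\in[Q]$, the pattern $\pi_i^\pm$ equals $\pm q_i$ on the support of $q_i$ and equals $b$ on the rest of $U$. Hence
$$F_t(\pi_i^+)-F_t(\pi_i^-)=2F_t(q_i).\tag{2}$$

**Registers.** The state consists of $L$ *registers*. Each holds a symbol and has an associated distribution on symbols. Below, $u$ is always uniform in $\mathbb Z_\lambda$.

| Register | Number | Distribution |
|---|---|---|
| trigger | one | $u$ with probability $Ln^{-102}/\lambda$, otherwise $\bot$ |
| stage register | two for each $i\in[Q]$ | $(+,u)$ with probability $\rho_+=n^{-8}$, $(-,u)$ with probability $\rho_-=n^{-30}$, otherwise $\bot$ |
| sign | one per bucket | uniform on $\{-1,1\}$ |
| flag | one per bucket | $1$ with probability $n^{-8}$, otherwise $\bot$ |

Stage $0$ is *locked* if the trigger is not $\bot$, and its *index* is then the trigger's symbol. Stage $i\in[Q]$ is locked if its two registers have the same *type*, $+$ or $-$. This type is then its *recorded answer*, and its index is the sum of the two values of $u$ in $\mathbb Z_\lambda$.

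The *active stage* is the first stage that is not locked. If all stages are locked, the active stage is $Q+1$ and the state is *complete*.

**The classifier.** If the active stage is $i$, the output is defined as follows.

1. On $B_{j,u}$, it is $-b$ if $j<i$ and stage $j$ has index $u$. Otherwise it is $b$.
2. On $U$, it is $\pi_0$ if $i\in\{0,Q+1\}$. Otherwise it is $\pi_i^+$ if a register of stage $i$ has type $+$, and $\pi_i^-$ if neither has.
3. On a bucket, it is the hypothesis decoded from the recorded answers if the state is complete and the bucket's flag is $1$. Otherwise it is the bucket's sign.

A positive answer can be recorded only by passing from $\pi_i^-$ to $\pi_i^+$, which selection permits exactly when $F_t(q_i)\ge0$. A negative answer faces no such test, but it is recorded much more slowly. The batteries supply the gain in score that protects a recorded answer.

**Genes.** Each register has $k=T^{13}$ genes. Another $T^4$ genes form the *seed*. We add unused genes until $N=Lkn^{104}$.

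The seed is read as an integer in base $r+1$ and reduced modulo $2^{T^4-\lambda}$. Its bits specify the rates, the coins of $\mathcal A$, an element $\zeta$ of the field $\mathbb F=\mathrm{GF}(2^{3T})$, and two polynomials $H_1,H_2$ over $\mathbb F$ of degree less than $T^2$.

Embed inputs, register numbers and gene values injectively in $\mathbb F$. The attributes of $x$ are sampled using the bits of $H_1(x)$. If register $j$ has genes $c_1,\dots,c_k$, its symbol is sampled using the bits of
$$H_2\Big(j+\sum_{i=1}^kc_i\zeta^i\Big).$$
All probabilities above are dyadic, and $3T$ bits suffice to sample exactly. This defines a deterministic map $(w,x)\mapsto g_w(x)$ computable in time $\lambda^{O(1)}$, and hence a network. It does not depend on $P$.

### 3.2 Reduction to Independent Moves

Let $\nu=1-(1-1/N)^{Lk}$, so that $n^{-104}/2\le\nu\le n^{-104}$.

In the *ideal process*, the attributes, the rates and the coins of $\mathcal A$ are truly random. Together with the examples, they form the *environment*. Initial symbols are drawn independently from their distributions. In each generation, a *move* occurs with probability $\nu$: a uniformly chosen register is offered a fresh symbol from its distribution. The move is accepted unless it lowers the score. Initial symbols and offers are independent of the environment.

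**Lemma 3.2.** *The laws of $(f_t(g_t))_{t\le T}$ under Algorithm 1 and under the ideal process have total variation distance $O(1/n)$.*

*Proof.* The seed bits are within distance $2^{-\lambda}$ of uniform. Within $T$ generations, consider the events that a seed gene mutates, that two register genes mutate together, and that some register gene mutates twice. Their probabilities are at most $T^5/N$, $Tn^{-208}$ and $Lk(T/N)^2$, respectively. Each is at most $1/n$.

Outside these events, register mutations can be coupled with the moves. Moreover, each offers its register a gene vector that this register has never held or been offered.

Condition on the initial register genes and on all mutations, which are independent of the initial seed. Whatever is accepted, at most $L2^T$ pairs of a register and a gene vector can occur. They define distinct polynomials in $\zeta$ of degree at most $k$. Hence two of them give the same argument of $H_2$ with probability at most $(L2^T)^2k2^{-3T}\le1/n$.

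The first $T$ generations evaluate $H_1$ at no more than $T+2TM\le T^2$ points, namely examples and candidates. They evaluate $H_2$ at no more than $L+T$ points. A uniformly random polynomial of degree less than $T^2$ has independent uniform values at up to $T^2$ distinct points, even if these are chosen adaptively. We may therefore replace both polynomials by random functions, which gives the ideal process. □

Sections 3.3 to 3.5 work with the truly random environment.

### 3.3 Extracting Examples

A *patch* of $h$ chooses one of the options $+1$, $-1$ and $h$ for each bucket. Its *value* at time $t$ is the fraction of the first $t$ examples that lie in a bucket and are classified correctly by the option chosen there. Call $t$ *sparse* if $v_t$ has fewer than $n^3$ non-zero entries.

The next proof isolates examples by subsampling at geometrically spaced rates, as in [16] and in streaming samplers [8].

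**Lemma 3.3.** *Let $(P,a)$ be admissible and $T_0\le t\le T$. With probability $1-O(\lambda^{-3})$, some patch of $h_t$ has value at least $a-10/\lambda$ at time $t$, and if $t$ is sparse, this patch can be chosen to use only constants.*

*Proof.* Write $v=v_t$. By (1) and Markov's inequality, with probability at least $1-2\lambda^{-3}$,
$$\text{at most }t/\lambda\text{ of the first }t\text{ examples lie outside the buckets.}\tag{3}$$

Given the examples and the batteries, the trials are independent and identically distributed. We make two observations about one trial.

First, say that $x\in S$ *dominates* if $|v(x)|>\sum_{x'\in S\setminus\{x\}}|v(x')|$. Then $x$ determines all answers of the trial, which passes with candidate $(x,\operatorname{sgn}v(x))$.

Second, condition on $S$ and $\chi_0$. This fixes the candidate and the number $\eta=\hat y\,v(\hat x)\mathbf 1_S(\hat x)$. For $\ell\in[\lambda]$,
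$$F_t(\mathbf 1_S\chi_\ell)=\eta\,\hat y\chi_\ell(\hat x)+Y,\qquad Y=\sum_{x\in S\setminus\{\hat x\}}v(x)\chi_\ell(x).$$
The sign $\hat y\chi_\ell(\hat x)$ is uniform and independent of $Y$. So the $\lambda$ checks succeed independently, each with probability
$$\tfrac12\big(\Pr[Y\ge-\eta]+\Pr[Y<\eta]\big).\tag{4}$$
If $\eta\le0$, this is at most $1/2$.

*Noise-free case.* Here $|v(x)|$ is the multiplicity of $x$ in the sample. Call the $n^5$ most frequent sampled inputs *heavy*, or all of them if there are fewer. The other sampled inputs are *light* and satisfy $|v(x)|\le tn^{-5}$.

Call a trial *valid* if it passes and $\eta>0$. Its candidate is then correctly labelled. By (4), all passing trials are valid except with probability $M2^{-\lambda}$. Let $\psi(x)$ be the probability that a trial is valid with $\hat x=x$, and let $\Psi=\sum_x\psi(x)\le1$.

For a light $x\in V$, one of the $\lambda$ possible rates $p$ satisfies $|v(x)|/(4t)<p\le|v(x)|/(2t)$. At this rate, the other inputs in $S$ have expected total multiplicity at most $|v(x)|/2$. By Markov's inequality, $x$ lies in $S$ and dominates with probability at least $p/2$. Therefore
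$$\psi(x)\ge\frac{|v(x)|}{8\lambda t}.\tag{5}$$

If $\Psi<\lambda^{-2}$, then by (5) the light inputs in $V$ account for at most $8t/\lambda$ examples. Otherwise the expected number of valid trials is at least $\lambda m$, so there are at least $m$ except with probability $e^{-\Omega(\lambda)}$. Their candidates are independent, correctly labelled samples from $\psi/\Psi$. By admissibility, with probability $1-O(\lambda^{-3})$ the inputs misclassified by $h_t$ have total $\psi$-weight at most $\lambda^{-2}$. In either situation, (5) shows that $h_t$ misclassifies at most $8t/\lambda$ examples with a light input in $V$.

The expected fraction of examples whose input shares its bucket number with a different heavy input is at most $n^5/n^6$. This fraction is at most $1/\lambda$ except with probability $\lambda/n$.

On each bucket containing a heavy input, choose the label of one such input. On the other buckets, choose $h_t$. By (3), this patch has value at least $1-10/\lambda$. If $t$ is sparse, every sampled input is heavy, so constants suffice.

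*Diffuse case.* Except with probability $1/T$, the inputs $x_1,\dots,x_T$ are distinct, and then $t$ is not sparse. At this cost in probability, we may regard their attributes as attached to the indices $1,\dots,T$, independently of the examples.

Now call a trial valid if $S$ contains exactly one of $x_1,\dots,x_t$. A valid trial passes and returns that example. In any other trial, either $\eta\le0$, or $\eta=1$ and $Y$ is a non-empty sum of independent uniform signs. In the latter situation, (4) equals $(1+\Pr[Y\in\{-1,0\}])/2$. This is at most $3/4$, because $Y$ has fixed parity. So no invalid trial passes, except with probability $M(3/4)^\lambda$.

By (3), the number $t'$ of examples in $V$ is at least $t/2$. Some rate $p$ satisfies $1/4<pt'\le1/2$. A trial is therefore valid with probability at least
$$\lambda^{-1}pt'(1-p)^{t'-1}\ge1/(8\lambda).$$
Except with probability $e^{-\Omega(\lambda)}+m^2/t'$, there are at least $m$ valid trials and the first $m$ select distinct indices. These indices are independent of the examples, so $\mathcal A$ receives independent examples from $P$. Hence $f(h_t)\ge a$ with probability $1-O(\lambda^{-3})$.

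The learner has at most $2^{m+1}$ possible outputs. By Hoeffding's inequality, all of them satisfy $f_t(h)\ge f(h)-1/\lambda$, except with probability $2^{m+1}e^{-2t/\lambda^2}$. Choosing $h_t$ on every bucket thus gives value at least $a-2/\lambda$. □

### 3.4 The Fitness in a Short Time Window

Examples keep arriving while the answers are being recorded. We show that they rarely change any relevant comparison.

**Lemma 3.4.** *Let $Z_s$ be the sum of the first $s$ terms of an i.i.d. sequence with values in $\{-1,0,1\}$, and let $1\le d\le t$. The probability that $\operatorname{sgn}Z_s$ is not constant on $[t,t+d]$ is $O((d/t)^{1/4})$, uniformly in the distribution of the terms.*

*Proof.* Let $\gamma=(d/t)^{1/4}$. Let $\mu$ be the mean of a term and $p$ the probability that it is non-zero. If $pd\le\gamma^2$, the sum changes within the interval with probability at most $\gamma^2$. So assume $pd>\gamma^2$, which gives $\sigma:=\sqrt{pt}>1/\gamma$.

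Suppose that $|\mu|t\ge\sigma/(2\gamma)$. By Kolmogorov's inequality, $|Z_s-\mu s|<|\mu|t$ for all $s\le2t$, except with probability $2\sigma^2/(\mu t)^2\le8\gamma^2$. The sign is then constant on $[t,2t]$.

Otherwise $|\mu|<p/2$, so each term has variance at least $3p/4$. Its third absolute central moment is at most twice its variance. The Berry–Esseen theorem gives
$$\Pr[|Z_t|\le2\gamma\sigma]=O(\gamma+1/\sigma)=O(\gamma).$$
Also $|\mu|d\le\gamma\sigma$. By Kolmogorov's inequality, $|Z_s-Z_t|\le2\gamma\sigma$ throughout the interval, except with probability $pd/(\gamma\sigma)^2=\gamma^2$. The claim follows. □

Let $I_t=[t-W,t+2W]$. Call $t$ *steady* if, throughout $I_t$,

- the answers to $q_1,\dots,q_Q$ are constant, and
- on every bucket, the order of the scores of the options $+1$, $-1$ and $h_t$ is constant, including ties.

Flipping the output on a battery gains
$$G_s(i,u)=-2F_s(b\mathbf 1_{B_{i,u}}).$$
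Let $\Delta_s$ be the largest difference between the scores of two patterns at time $s$. Relative to $t$, a battery is *good* if $G_s(i,u)>\Delta_s$ for all $s\in I_t$. It is *bad* if $G_s(i,u)<-\Delta_s$ for all $s\in I_t$. Call $t$ *charged* if every battery is good or bad, and every stage $0,\dots,Q$ has a good battery.

**Lemma 3.5.** *For every $P$ and every $t\in[T_0,T]$, with probability $1-O(\lambda^{-3})$, the time $t$ is steady, and it is sparse or charged.*

*Proof.* Condition first on the attributes, the rates and the coins of $\mathcal A$. By Lemma 3.4, the score of a fixed query changes sign within $I_t$ with probability $O((W/T_0)^{1/4})=O(n^{-7})$. Apply this to $q_1,\dots,q_Q$ and to the at most $n^3$ queries
$$-b\mathbf 1_{B_{i,u}}+(\pi-\pi')/2,\tag{6}$$
where $\pi,\pi'$ are patterns. All their signs are constant except with probability $O(n^{-4})$.

For the buckets, condition also on which examples up to time $t+2W$ lie outside the buckets, and on the values of these examples. This fixes $h_t$, because $q_1,\dots,q_Q$ are supported on $U$. The remaining examples are still i.i.d. Under (3), at least $t/2$ of them arrive by time $t-W$, and at most $3W$ more arrive within $I_t$. Apply Lemma 3.4 to $\mathbf 1_C$ and $(h_t\pm1)\mathbf 1_C/2$ for each of the $n^6$ buckets $C$. The total failure probability is $O(1/n)$. This proves steadiness.

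It remains to compare batteries and patterns at time $t$. Now condition only on the examples and the rates, and suppose that $t$ is not sparse. By continuity, there is a $\Lambda\ge1$ with
$$\sum_x\min\{v_t(x)^2/\Lambda^2,1\}=n^3.$$

The values of a pattern $\pi$ at different inputs are independent and symmetric. Each is non-zero with probability at most $Mn^{-5}$. A union bound for the inputs with $|v_t(x)|\ge\Lambda$ and Chebyshev's inequality for the others give
$$\Pr[|F_t(\pi)|\ge\Lambda]\le Mn^{-5}\cdot n^3.$$
Hence $\Delta_t<2\Lambda$ except with probability $(2Q+1)M/n^2=O(\lambda^{-3})$.

For a battery $B$, apply Lemma 3.1 to $Z_x=v_t(x)b(x)\mathbf 1_B(x)$. Since $|\tilde Z_x|=|v_t(x)|$ with probability at least $1/n$,
$$\Pr[|F_t(b\mathbf 1_B)|\le\Lambda]=O\big((n^3/n)^{-1/2}\big)=O(1/n).$$
So all $(Q+1)\lambda$ batteries satisfy $|G_t(i,u)|>2\Lambda$, except with probability $O(\lambda^{-4})$.

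Given the batteries, their gains are independent and symmetric. Some stage has only negative gains with probability at most $(Q+1)2^{-\lambda}$. Finally, the constant signs of the queries (6) extend the inequalities $G_t>\Delta_t$ and $G_t<-\Delta_t$ to all of $I_t$. □

### 3.5 Recording the Answers

Regard the flags as the registers of stage $Q+1$. A register of a stage $i\ge1$ is *dormant* until that stage first becomes active. The *clean process* is the ideal process with dormant registers held at $\bot$ and all offers to them ignored. We will see that the two processes usually agree.

An *attempt* is a move whose offspring has the parent's active stage locked. Given the past and the fact that a move is an attempt, the resulting index is uniform in $\mathbb Z_\lambda$.

**Lemma 3.6.** *Fix the environment and a steady, charged time $\tau$. Condition on a history of the clean process in which it first leaves stage $0$ in generation $\tau$, using a good battery, and in which every bucket then has a best sign. With probability $1-O(1/\lambda)$, at most $n$ further attempts occur up to time $\tau+2W$, and at that time every bucket shows a best option among $+1$, $-1$ and $h_\tau$.*

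*Proof.* Stop the process at time $\tau+2W$, or earlier if some stage $i$ records an answer other than $\alpha_\tau(q_i)$. We claim that until then:

1. the active stage never decreases, and recorded answers do not change;
2. every stage before the active one uses a good battery;
3. every bucket shows an option scoring at least as much as both constants.

We check each kind of move. A move on a sign or flag affects only one bucket, so selection and steadiness preserve property 3. A move on the active stage that is not an attempt changes at most the pattern.

Consider a move on a locked stage $j$. If the stage remains locked, its answer is unchanged, because the other register fixes the type. Only its battery can change, and exchanging a good battery for a bad one is rejected. If the stage becomes unlocked, the offspring loses the gains of stage $j$ and all later locked stages. This loss exceeds $\Delta_s$. It gains at most $\Delta_s$ on $U$. By property 3 it gains nothing on the buckets, since these then show constants. So the move is rejected.

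An attempt flips one battery and changes the pattern. It leaves the buckets unchanged, because the flags are still $\bot$. It is therefore accepted exactly when the battery is good. This proves the claim.

Now let stage $i\in[Q]$ be active. Both of its registers start at $\bot$. Let $\sigma=\alpha_\tau(q_i)$.

If $\sigma=-1$, then by (2) every move creating a first register of type $+$ is rejected. The stage can only record the correct answer. If $\sigma=+1$, every such move is accepted. A wrong answer then requires an offer of type $-$ while the stage is active.

In either case, suppose neither register has type $\sigma$. The next move gives one of them this type, and is accepted, with probability at least $\rho_\sigma/L$. Once one has type $\sigma$, the next move locks the stage with a good battery with probability at least $\rho_\sigma/(\lambda L)$. The expected number of moves spent in the stage is thus at most
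$$2\lambda L^2/\rho_\sigma^2\le18\lambda n^{12}/\rho_\sigma^2.$$

Since $Q\lambda\le n$, the stages with $\sigma=+1$ take at most $18n^{29}$ moves in expectation. Each move offers type $-$ with probability at most $n^{-30}$. Hence a wrong answer is recorded with probability at most $18/n$.

All stages together take at most $18n^{73}$ moves, and so at most $36n^{177}$ generations, in expectation. By Markov's inequality, the state is complete and correct by time $\tau+W$ with probability $1-O(1/n)$. Each attempt succeeds with probability at least $1/\lambda$, so there are more than $n$ attempts with probability at most $Q\lambda/n\le\lambda^{-4}$.

A given sign or flag register is offered a given one of its symbols within $W$ generations, except with probability
$$\exp(-W\nu n^{-8}/L)\le e^{-n}.\tag{7}$$
Thus, except with probability $n^6e^{-n}$, every flag is offered $1$ during $(\tau+W,\tau+2W]$. Wherever $h_\tau$ is strictly best, it is adopted and kept. On the other buckets, property 3 already gives a best option. □

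### 3.6 The Runtime Bound

The online fitness changes over time, so elitism does not make it monotone. The next lemma bounds the total loss over the whole future of the run.

**Lemma 3.7.** *Consider Algorithm 1. For $t\ge T_0$, let $\mathcal H_t$ be a set of classifiers that may depend on the initial genes and satisfies $\ln|\mathcal H_t|\le\sqrt t$. With probability $1-O(T_0^{-1/2})$, the following holds: if $g_t\in\mathcal H_t$ for all $t\ge T_0$, then*
$$f(g_t)\ge f_s(g_s)-O(T_0^{-1/4})\qquad\text{for all }t\ge s\ge T_0.$$

*Proof.* By Hoeffding's inequality, $|f_t(g)-f(g)|\le t^{-1/4}$ for all $t\ge T_0$ and all $g\in\mathcal H_t$, except with probability $\sum_{t\ge T_0}2e^{-\sqrt t}$.

Let $a_t=f_t(g_t)$, and let $J_t$ indicate that $g_t(x_{t+1})=y_{t+1}$. If $g_t\in\mathcal H_t$, selection gives
$$a_{t+1}\ge f_{t+1}(g_t)=a_t+\frac{J_t-a_t}{t+1}\ge a_t+\frac{J_t-f(g_t)}{t+1}-t^{-5/4}.$$
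The terms $(J_t-f(g_t))/(t+1)$ for $t\ge T_0$ are martingale differences with total variance at most $1/T_0$. By Doob's inequality, their partial sums stay within $T_0^{-1/4}$ of zero, except with probability $T_0^{-1/2}$. Summing gives $a_t\ge a_s-O(T_0^{-1/4})$. Finally, $f(g_t)\ge a_t-t^{-1/4}$. □

We can now prove the main result.

**Theorem 3.8.** *For every learner $\mathcal A$ there is a constant $c$ such that the following holds. Let $D,r\ge1$, and let $\lambda\ge\max\{c,D,\log_2(r+1)\}$ be a power of two. The network of Section 3.1 can be constructed in time $\lambda^c$, and $T\le\lambda^c$. For every admissible $(P,a)$, in the noise-free or the diffuse case, the online (1+1) NA on this network satisfies*
$$\Pr\big[f(g_t)\ge a-c/\lambda\ \text{ for all }t\ge T\big]\ge1-c/\lambda.$$

*Proof.* We first show that, with probability $1-O(1/\lambda)$, the ideal process satisfies
$$f_s(g_s)\ge a-11/\lambda\qquad\text{for some }s\in[T_0,T].\tag{8}$$

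Call a time *regular* if the conclusions of Lemmas 3.3 and 3.5 hold for it. Regularity depends only on the environment. In each generation, the trigger is offered a symbol other than $\bot$ with probability
$$\omega=\frac{\nu n^{-102}}{\lambda}\in\Big[\frac1{2\lambda T_0},\frac1{\lambda T_0}\Big].$$
Call such a generation a *start* if it lies in $(T_0,T-2W]$. Starts are independent of the environment, and their expected number is $\Theta(\lambda^2)$. Each of the following events has probability $1-O(1/\lambda)$.

- The trigger is initially $\bot$ and is offered nothing else up to time $T_0$.
- There are at most $n$ starts.
- The time $T_0$ and all starts are regular. Indeed, the failure probability is at most $(1+\omega T)\cdot O(\lambda^{-3})$.
- In every $W$ consecutive generations up to $T$, each sign register is offered both signs. This follows from (7).
- In the diffuse case, $x_1,\dots,x_T$ are distinct.

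We work on the intersection of these events and distinguish two cases.

*Case 1: $T_0$ is sparse.* Stage $0$ is active up to time $T_0$, so each bucket shows its sign. Both signs were offered in the last $W$ generations. By steadiness, each bucket has a best sign at time $T_0$. Lemma 3.3 gives (8).

*Case 2: $T_0$ is not sparse.* No cancellation occurs in $v_t$ up to time $T$, because labels are noise-free or inputs are distinct. Hence no start is sparse, and every start is charged.

Consider the clean process. While stage $0$ is active, it accepts a start exactly when the offered battery is good. The offered indices are uniform and independent of the environment and the start times. So the probability that all starts are charged but none offers a good battery is at most
$$(1-\omega/\lambda)^{T-T_0-2W}=e^{-\Omega(\lambda)}.$$

Let $\tau$ be the first accepted start. As in Case 1, every bucket has a best sign at time $\tau$. Given the environment, $\tau$ is a stopping time, and the hypotheses of Lemma 3.6 depend only on the history up to $\tau$. That lemma therefore applies. Except with further probability $O(1/\lambda)$, the clean process makes at most $2n$ attempts in total by time $\tau+2W$ and then shows a best patch of $h_\tau$. By Lemma 3.3, its online fitness at that time is at least
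$$a-10/\lambda-2W/T_0\ge a-11/\lambda.$$

To transfer this to the ideal process, run both processes with the same environment, initial draws and offers. The clean process never reads a symbol drawn for a dormant register. Conditional on its history, these unread symbols keep their original distributions. At any one attempt, the probability that some dormant register's most recently drawn symbol differs from $\bot$ is thus at most $2Ln^{-8}$. Over the first $2n$ attempts, the total probability is at most $12/n$.

Outside this event, the processes agree on all non-dormant registers up to time $\tau+2W$, by induction. Dormant registers do not affect the parent's classifier, so the ideal process accepts all offers to them. They can affect an offspring's classifier only in an attempt, and then they all hold $\bot$ in both processes. This proves (8) in Case 2.

By Lemma 3.2, Algorithm 1 also satisfies (8) with probability $1-O(1/\lambda)$. It remains to apply Lemma 3.7.

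For $T_0\le t<T^8$, let $\mathcal H_t$ consist of the classifiers obtainable with the initial seed. There are at most $(2\lambda+1)^L$ of these. For $t\ge T^8$, let $\mathcal H_t$ consist of all classifiers of the network, of which there are at most $2^{T^4}(2\lambda+1)^L$. In both ranges $\ln|\mathcal H_t|\le\sqrt t$. A seed gene mutates before time $T^8$ with probability at most $T^{12}/N\le1/T$. Otherwise $g_t\in\mathcal H_t$ for all $t\ge T_0$, and Lemma 3.7 together with (8) proves the theorem. □

**Corollary 3.9.** *Fix $r\ge1$, and let $\mathcal C_D$ be a set of classifiers on $\{-1,1\}^D$ for each $D$. The following are equivalent.*

1. *The class $(\mathcal C_D)$ is PAC learnable in time polynomial in $D$, $1/\varepsilon$ and $1/\delta$, with circuits as hypotheses.*
2. *In time polynomial in $D$, $1/\varepsilon$ and $1/\delta$, one can construct a network and a polynomially bounded $T$ with the following property. For every target in $\mathcal C_D$ and every input distribution, the online (1+1) NA on noise-free examples satisfies $f(g_T)\ge1-\varepsilon$ with probability at least $1-\delta$.*

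*Proof.* Given statement 1, let $\mathcal A$ run the PAC learner with error $\lambda^{-2}$ and failure probability $\lambda^{-3}$. Apply the noise-free case of Theorem 3.8 with $\lambda\ge c/\min\{\varepsilon,\delta\}$.

Given statement 2, construct the network for $\varepsilon$ and $\delta/2$. Simulate $T$ generations, sampling the random choices to total variation error at most $\delta/2$, and output a circuit for $g_T$. This takes polynomial time. □

### 3.7 Further Discussion

Parities, decision lists and halfspaces are efficiently PAC learnable. By Corollary 3.9, the online (1+1) NA learns each of these classes on a suitable network, under every input distribution and without a margin assumption. None of them is evolvable distribution-independently with accuracy as the fitness in Valiant's model [5, 15].

The diffuse case transfers distribution-specific, noise-tolerant and agnostic learners as well. Its assumption holds for the uniform distribution whenever $\lambda$ is polynomial in $D$ and $D$ is large. It can also be enforced for any distribution by a small change to the data. Take $\lambda\ge2D$ and store $\lambda/2$ independent random bits with each example as additional inputs, which $\mathcal A$ ignores. Every input then has probability at most $2^{-\lambda/2}\le T^{-3}$.

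## 4 FITNESS CALCULATION WITH LIMITED REUSE

The construction reads the same examples many times. We now show that reuse is necessary, whatever the network and the mutation operator.

A *comparison algorithm* has a pool of $s$ independent examples that it cannot see. In each step, it adaptively chooses one example and two classifiers. It is told whether the first classifier does better, worse or equally well on this example. Comparing a parent and an offspring on a batch can be simulated by using each example of the batch once.

The proof below adapts the Fourier argument for statistical queries [3, 9]. That few bits per example do not suffice for parities is in the spirit of [13].

**Theorem 4.1.** *Let inputs be uniform on $\{-1,1\}^D$. Let the labels be $\phi_I(x)=\prod_{d\in I}x[d]$ for a uniformly random $I\subseteq[D]$. If a comparison algorithm uses each of its $s\ge1$ examples at most $u$ times, then its output $g$ satisfies*
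$$\mathrm E[f(g)]\le\tfrac12+3s\cdot3^{u/2}\,2^{-D/2}.$$
*In particular, if $u\le D/2$, a constant expected advantage over guessing requires $s=\Omega((4/3)^{D/4})$.*

*Proof.* Compare the run with a reference run whose examples follow the uniform distribution $\mu$ on $X\times\{-1,1\}$. The reference run is independent of $I$.

The true example distribution has density $1+y\phi_I(x)$ with respect to $\mu$. It therefore gives a set $C$ the probability $\mu(C)+e_I(C)$, where $e_I(C)=\mathrm E_\mu[\mathbf 1_C\,y\phi_I(x)]$. The functions $y\phi_I(x)$ are orthonormal. Bessel's inequality and Cauchy–Schwarz give
$$\mathrm E_I|e_I(C)|\le2^{-D/2}\sqrt{\mu(C)}.$$

In either run, given $I$, the algorithm's coins and the replies so far, the examples are independent. Each is conditioned to lie in the set $C$ of values consistent with its own replies. Its next use splits $C$ into at most three parts $C'$. The two distributions of the reply have total variation distance at most $\sum_{C'}|e_I(C')|/\mu(C)$. Averaged over $I$, this is at most $2^{-D/2}\sqrt{3/\mu(C)}$.

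In the reference run, each use multiplies the expectation of $1/\mu(C)$ by at most $3$. By Jensen's inequality, the $j$th use of an example contributes at most $3^{j/2}2^{-D/2}$ to the expected sum of these distances. Coupling the runs step by step, they differ with probability at most
$$s\,2^{-D/2}\sum_{j=1}^u3^{j/2}\le\tfrac52\,s\,3^{u/2}2^{-D/2}.$$

The reference output is independent of $I$. By Parseval's identity and Cauchy–Schwarz, its expected true fitness is at most $1/2+2^{-D/2}/2$. Adding the two bounds proves the theorem. □

Thus the (1+1) NA cannot learn parities efficiently on any network if it draws a fresh batch of polynomial size in each generation. Keeping each batch for up to $D/2$ generations does not help. With the cumulative training set of [7], one new example per generation is enough on a suitable network.

## 5 CONCLUSIONS

When the fixed part of the network may be designed for the task, the online (1+1) NA learns exactly the efficiently PAC-learnable classes. On diffuse distributions, it also matches every efficient learner under arbitrary label noise. One individual, blind mutation and comparisons of training accuracy suffice. For an efficiently learnable class, a superpolynomial lower bound in the online setting must therefore use properties of the architecture.

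As with the corresponding results for gradient descent [1, 2], the network contains the emulated learner, and the construction is not a practical training method. We have not shown that a standard architecture with all weights evolved has the same power. It also remains open whether the theorem extends to noisy labels on non-diffuse distributions without adding random input bits, and how small the polynomial overhead can be made.
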